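# Cutting planes for totally unimodular mixed integer sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much total unimodularity helps cutting planes when only some variables are integer and the right-hand side is fractional. We prove that a family of cuts, closed under integral affine substitutions, converges finitely on all totally unimodular polytopes with half-integral right-hand side only if it converges finitely on all rational polytopes. For every $t$ we also give a network flow polytope with $3t+3$ integer arcs on which $t$-branch split cuts do not converge finitely.

In the other direction, suppose that there are $p$ integer variables and that the constraint matrix is integral, with all subdeterminants at most $\Delta$ in absolute value. Then every valid inequality is a $t$-branch split cut with $t\le 81p^8\Delta^4$, whatever the number of continuous variables. For arbitrary matrices, $t$ is known to grow exponentially with $p$.

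## 1 Introduction

Given integral matrices $A,B$ and a rational vector $b$, consider

$$P=\{x=(z,y)\in\mathbb R^p\times\mathbb R^q \mid Az+By\ge b\},\qquad S=P\cap(\mathbb Z^p\times\mathbb R^q).$$

This paper is about the cutting planes needed to pass from $P$ to $\operatorname{conv}(S)$ when $(A\ B)$ is totally unimodular. None is needed if $b$ is integral. With fractional $b$, one obtains many of the sets used in production planning.

The best understood example is the set of mixed integer vertex covers of a bipartite graph, with constraints $x_i+x_j\ge b_{ij}$. Conforti, Wolsey and Zambelli [6] showed that it is equivalent to the model of [4], in which every row has at most two nonzero entries. They determined the facets of two special cases, one being the double mixing set $b_i\le y+z_i\le d_i$. The facets are also known for half-integral $b$ [5], and Zambelli [21] recently gave a strongly polynomial optimization algorithm. With two nonzero entries per column, feasibility is NP-complete [4]. Hardness does not tell us which cuts are needed, however, since the simplest cuts suffice for pure integer programs.

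A *split* is a set $\{z\mid j<fz<j+1\}$ with $f\in\mathbb Z^p$ and $j\in\mathbb Z$. A *$t$-branch split cut* [16] is an inequality satisfied by all points of $P$ whose $z$-part avoids $t$ given splits. For $t=1$ it is a *split cut*.

Finitely many rounds of split cuts give the convex hull of a pure integer set [19], and polynomially many suffice [3]. Finitely many rounds also give every mixing inequality [10]. For general mixed integer sets this fails, by an example of Cook, Kannan and Schrijver [8] whose matrix has a subdeterminant of absolute value $3$. No fixed $t$ restores finite convergence [11, 16], and the obstructions are studied in [2, 14, 15]. Dash et al. [9] proved that every facet is a $t$-branch split cut for some $t$ depending only on $p$, and that the least such $t$ grows exponentially with $p$. To our knowledge, it was not known whether either of these negative results persists under total unimodularity. We show that the failure of finite convergence persists and the exponential growth does not.

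Section 2 contains the definitions and two standard tools. In Section 3 we study the totally unimodular systems

$$0\le \xi_v-\xi_u+\zeta_{uv}\le \tfrac12\qquad uv\in E, \tag{1}$$

where $(V,E)$ is a digraph and the integer variables $\zeta$ are on the arcs. These are periodic event scheduling constraints [20], whose split closure is described in [17]. We prove that they are universal: a family of cuts that is closed under integral affine substitutions converges finitely on bounded systems (1) if and only if it does so on all rational polytopes (Corollary 4). The reduction is not claimed to have polynomial size. It is in the spirit of the universality theorem of De Loera and Onn [13], whose target matrices are not totally unimodular.

Section 4 treats network flows. We construct a flow polytope with $3t+3$ integer arcs on which $t$-branch split cuts do not converge finitely (Theorem 6). In particular, six integer arcs suffice for infinite split rank.

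In Section 5 we prove the positive result. If all subdeterminants of $(A\ B)$ are at most $\Delta$ in absolute value, then a single round of $81p^8\Delta^4$-branch split cuts gives $\operatorname{conv}(S)$ (Theorem 7). For totally unimodular matrices, the number of splits that must be combined in the worst case therefore lies between $\lfloor p/3\rfloor$ and $81p^8$.

## 2 Cut families and rank

A *cut family* $\mathcal F$ is a collection of subsets of the spaces $\mathbb R^p$, $p\ge1$, with two properties. No member contains an integral point. The preimage of a member under a map $z\mapsto Cz+d$, with $C$ and $d$ integral, is again a member.

One example is the family $\mathcal S_t$ of unions of $t$ splits. Another is the family $\mathcal L_t$ of the sets $\{z\mid \Pi z\notin\mathbb Z^t\}$, where $\Pi$ is an integral matrix with $t$ rows. It gives the lattice cuts of [12]. The open polyhedra with at most $t$ facets and no integral point also form a cut family.

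For a closed convex set $K\subseteq\mathbb R^p\times\mathbb R^q$, let

$$\mathcal F(K)=K\cap\bigcap_{L\in\mathcal F,\ L\subseteq\mathbb R^p}\overline{\operatorname{conv}}\,\{(z,y)\in K\mid z\notin L\}.$$

This set contains all mixed integer points of $K$. The *$\mathcal F$-rank* of an inequality on $K$ is the least $r$ such that it holds on the $r$th iterate $\mathcal F^r(K)$, and is infinite if there is no such $r$. Since $\mathcal L_t(K)\subseteq\mathcal S_t(K)$, infinite $\mathcal L_t$-rank implies infinite $\mathcal S_t$-rank. We say that $\mathcal F$ *converges finitely* on $P$ if every rational inequality valid for $S$ has finite $\mathcal F$-rank.

An affine map $(z,y)\mapsto(z',y')$ is *compatible* if $z'=Cz+d$ with $C$ and $d$ integral. Maps of this kind are used in [17] to compare split closures.

**Lemma 1** *Let $\mathcal F$ be a cut family and $\iota$ a compatible map. If $K,K'$ are closed convex sets with $\iota(K)\subseteq K'$, then $\iota(\mathcal F^r(K))\subseteq\mathcal F^r(K')$ for all $r$.*

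*Proof:* Let $L'\in\mathcal F$, and let $L\in\mathcal F$ be its preimage under $z\mapsto Cz+d$. The points of $K$ with $z\notin L$ are mapped to points of $K'$ with $z'\notin L'$. Take closed convex hulls, intersect over $L'$, and use induction on $r$. $\square$

The next lemma is a form of the argument of [8], as extended in [11, 12, 16]. For $J\subseteq\{1,\dots,p\}$ we regard $[0,1]^J$ as a face of the unit cube of $\mathbb R^p$.

**Lemma 2** *Let $1\le t\le p$, and suppose that $P$ contains a point with $cx<\gamma$. Let $X$ be a nonempty finite set of points of $S$ with $cx=\gamma$, and let $Q$ be the projection of $\operatorname{conv}(X)$ onto the $z$-space. Suppose that, for some $0<\rho<1$, the set $\rho Q$ contains a translate of $[0,1]^J$ whenever $|J|=t$. Then $cx\ge\gamma$ has infinite $\mathcal L_t$-rank on $P$.*

*Proof:* Let $K$ be a closed convex set containing $X$ and a point $\bar x$ with $c\bar x<\gamma$. The point

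$$\hat x=\frac{(1-\rho)\bar x+\sum_{x\in X}x}{|X|+1-\rho}$$

satisfies $c\hat x<\gamma$. By induction, it suffices to show that $\hat x\in\mathcal L_t(K)$.

Let $\Pi$ be an integral $t\times p$ matrix, and let $J$ index $t$ columns that span its column space. The projection of $(1-\rho)\bar x+\rho\operatorname{conv}(X)$ contains a set $u+[0,1]^J$. Some vector $v$ supported on $J$ satisfies $\Pi(u+v)=0$. After replacing $v$ by its fractional part, we have $\Pi(u+v)\in\mathbb Z^t$.

Hence there are convex multipliers $\alpha_x$ such that $x'=(1-\rho)\bar x+\rho\sum_{x\in X}\alpha_xx$ satisfies $\Pi z'\in\mathbb Z^t$. The numerator of $\hat x$ equals $x'+\sum_{x\in X}(1-\rho\alpha_x)x$. Thus $\hat x$ is a convex combination of points of $K$ at which $\Pi z$ is integral. $\square$

**Example.** Let $p=t+1$, and consider the pyramid

$$0\le y\le z_i\quad (i=1,\dots,p),\qquad y+z_1+\dots+z_p\le p. \tag{2}$$

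The inequality $y\le0$ holds when $z$ is integral, but fails at $(\frac12,\dots,\frac12)$. Apply Lemma 2 to the vertices of the base $y=0$, with $\rho=t/p$. It gives the known fact that this inequality has infinite $\mathcal L_t$-rank. The case $t=1$ is the example of [8]. ■

## 3 Universality of totally unimodular systems

For a digraph $G=(V,E)$, let $T(G)$ be the polyhedron of the points $(\zeta,\xi)\in\mathbb R^E\times\mathbb R^V$ satisfying (1). The matrix of (1) is an identity matrix next to an arc-node incidence matrix, so it is totally unimodular.

**Theorem 3** *Let $P$ be a nonempty rational polytope, and let $cx\ge\gamma$ be a rational inequality valid for $S$. There exist a digraph $G$, a rational inequality $c'x'\ge\gamma'$ valid for the mixed integer points of $T(G)$, and a compatible map $\iota$ such that*

$$\iota(P)\subseteq T(G),\qquad c'\iota(x)-\gamma'=cx-\gamma\quad\text{for all }x.$$

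A mixed integer point of $T(G)$ places the nodes on a circle, and each closed walk winds around that circle an integer number of times. We encode $z$ by winding numbers. To impose a linear equation on them, we contract a closed walk in small steps, as in the complex that topologists associate with a group presentation. The same steps can be carried out at the fractional points of $P$.

*Proof:* The proof has four parts.

**I. One continuous variable.** After an integral translation, $z\ge0$ on $P$. Consider the pairs $(z,h)$ such that $h\le\gamma-cx$ for some $x=(z,y)\in P$. They form a rational polyhedron that is closed under decreasing $h$. It is therefore described by finitely many inequalities

$$\varepsilon_jh\le\sum_{i=0}^pa_{ji}z_i,\qquad\text{where }\varepsilon_j\in\{0,1\}\text{ and }z_0=1.$$

After multiplying $(c,\gamma)$ and the rows with $\varepsilon_j=0$ by a positive integer, we may assume that all $a_{ji}$ are integers. Choose an integer $\kappa\ge0$ such that $g=\kappa+\gamma-cx$ is nonnegative on $P$, and add $\varepsilon_j\kappa$ to $a_{j0}$. Then the following hold.

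(i) The affine functions $\sigma_j=\sum_ia_{ji}z_i-\varepsilon_jg$ are nonnegative on $P$.

(ii) If $w\in\mathbb Z^{p+1}$, $w_0=1$, $\omega\in\mathbb R$, and $\sum_ia_{ji}w_i\ge\varepsilon_j\omega$ for all $j$, then $\omega\le\kappa$.

Statement (ii) expresses the validity of $cx\ge\gamma$ for $S$.

**II. The digraph.** Fix an integer $N\ge3$ such that all the functions $z_i$, $g$ and $\sigma_j$ are at most $N/3$ on $P$. Start from two nodes $o,o'$ and add the following directed cycles and paths, with new inner nodes. Each arc $e$ receives a *length* $\ell_e$, which is an affine function of $x$.

- A cycle $C_0$ through $o$, with three arcs of length $1/3$.
- For $i=1,\dots,p$, a cycle $C_i$ through $o$, with $N$ arcs of length $z_i/N$.
- A path $Y$ from $o$ to $o'$, with $N$ arcs of length $g/N$.
- For each $j$, a path or cycle $R_j$ with $N$ arcs of length $\sigma_j/N$. It ends at $o$, and starts at $o'$ if $\varepsilon_j=1$ and at $o$ otherwise.

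For a vector $s$ indexed by arcs and a walk $W$, let $s(W)$ be the sum of $s$ over the steps of $W$, with backward steps counted negatively.

Let $W_j$ be the following closed walk from $o$. It follows $Y$ if $\varepsilon_j=1$, and then $R_j$. Next, for $i=0,\dots,p$, it goes $|a_{ji}|$ times around $C_i$, backwards if $a_{ji}>0$ and forwards otherwise. Thus

$$s(W_j)=\varepsilon_js(Y)+s(R_j)-\sum_ia_{ji}s(C_i). \tag{3}$$

In particular, $\ell(W_j)=0$ identically.

We attach a separate cylinder to each $W_j$. Let $v_0,\dots,v_m$ be the nodes of $W_j$, and let $h_l$ be the signed length of its first $l$ steps. Since $v_m=v_0$ and $h_m=h_0$, we read $l$ modulo $m$. Choose a positive integer $H$ with $|h_l|\le H$ on $P$ for all $l$, and let $K=12H$. Write $(l,0)$ for $v_l$, add new nodes $(l,r)$ for $r=1,\dots,K$, and set

$$h_{l,r}=h_l+\frac rK\,(H-h_l).$$

Write each step of $W_j$ as a pair $(l,l')$ of consecutive indices, ordered so that its arc goes from $v_l$ to $v_{l'}$. Add the following arcs, allowing parallel ones.

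- *Radial arcs* $(l,r)\to(l,r+1)$, for all $l$ and $0\le r<K$.
- *Ring arcs* $(l,r)\to(l',r)$, for all steps and $1\le r\le K$. The arcs of $W_j$ serve as ring arcs for $r=0$.
- *Diagonal arcs* $(l,r)\to(l',r+1)$, for all steps and $0\le r<K$.

The length of each of these arcs is the value of $h$ at its head minus the value at its tail. For the arcs of $W_j$, this agrees with the earlier definition. On $P$, ring arcs have length in $[0,\frac13]$ and radial arcs have length in $[0,\frac16]$. A diagonal length is the sum of one length of each kind. Hence, in the resulting digraph $G$,

$$0\le\ell_e\le\tfrac12\quad\text{on }P\text{, for every arc }e. \tag{4}$$

**III. The inequality.** Write $s_{uv}=\xi_v-\xi_u+\zeta_{uv}$. Each diagonal arc $d$ has the same ends as two directed paths of two arcs, one through $(l',r)$ and one through $(l,r+1)$. The *defects* are the following affine functions of $(\zeta,\xi)$:

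- $s_e+s_{e'}-s_d$, for each diagonal arc $d$ and each of its two paths $e,e'$;
- $1-s(C_0)$;
- $s_e$, for each ring arc $e$ with $r=K$.

Let $\Phi$ be the sum of all defects. We claim that

$$\kappa+N\Phi-s(Y)\ge0 \tag{5}$$

at every mixed integer point of $T(G)$.

At such a point, $s(W)=\zeta(W)$ is an integer for every closed walk $W$. So the defects of the first two kinds are integers, and by (1) they are at least $-\frac12$. Hence all defects are nonnegative. If $\Phi\ge1$, then (5) follows from $s(Y)\le N/2$.

Assume that $\Phi<1$. Then $s(C_0)=1$. In the cylinder of $W_j$, let $\rho_r$ be the signed sum of $s$ around ring $r$. For every step, subtract one of the two defects of its diagonal at level $r$ from the other. Add these differences, each with the sign of its step. The diagonal terms cancel and the radial terms telescope, leaving $\rho_r-\rho_{r+1}$.

Moreover, $\rho_K$ is a signed sum of defects of the third kind. Therefore $|s(W_j)|=|\rho_0|\le\Phi<1$, and so $s(W_j)=0$. By (3) and $s(R_j)\ge0$, we can apply (ii) with $w_i=s(C_i)$ and $\omega=s(Y)$. This gives $s(Y)\le\kappa$, which proves (5).

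**IV. The map.** Let $\xi_o=0$ and $\xi_{o'}=g$. Define $\xi$ at the inner nodes of $C_i$, $Y$ and $R_j$ by adding lengths from the initial node. In the cylinders, let $\xi_{(l,r)}=h_{l,r}$ for $r\ge1$. Finally, let $\zeta_{uv}=\ell_{uv}-\xi_v+\xi_u$. This defines an affine map $\iota(x)=(\zeta,\xi)$ for which $s=\ell$. By (4), $\iota(P)\subseteq T(G)$.

On the last arc of $C_i$ we have $\zeta=z_i$, and on the last arc of $R_j$ we have $\zeta=\sum_ia_{ji}z_i$. On their other arcs, and on $Y$, we have $\zeta=0$. On a new arc of a cylinder, $\zeta$ is zero unless the arc leaves a node $(l,0)$. In that case it equals $\xi_{v_l}-h_l$, which is minus the signed sum of $\zeta$ over the first $l$ steps of $W_j$. So every component of $\zeta$ is an integral affine function of $z$, and $\iota$ is compatible.

All defects vanish at $\iota(x)$. Hence the left-hand side of (5) equals $\kappa-g=cx-\gamma$ there. $\square$

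**Corollary 4** *For a cut family $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ converges finitely on all rational polytopes.*

*(b) $\mathcal F$ converges finitely on all polytopes defined by a totally unimodular matrix and a half-integral right-hand side.*

*(c) $\mathcal F$ converges finitely on all polytopes defined by (1) and integral bounds on the variables.*

*Proof:* Only the implication from (c) to (a) needs proof. Given $P$ and a valid rational inequality, apply Theorem 3. Intersect $T(G)$ with an integral box containing $\iota(P)$. By Lemma 1, the rank of $cx\ge\gamma$ on $P$ is at most the rank of $c'x'\ge\gamma'$ on this polytope. $\square$

By example (2), none of the families $\mathcal S_t$ and $\mathcal L_t$ satisfies (b).

**Remark 5** *Corollary 4 remains true if (1) is replaced by the systems $b_{ij}\le\xi_i+\xi_j+\zeta_{ij}\le d_{ij}$ on bipartite graphs, with $b$ and $d$ half-integral.*

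*Proof:* Replace each arc $e=uv$ by a node $e$ and the constraints $\xi_u+\xi_e+\zeta'_e=0$ and $0\le\xi_v+\xi_e+\zeta''_e\le\frac12$. Inequality (5) stays valid with $\zeta_e=\zeta''_e-\zeta'_e$. The map $\iota$ extends by $\xi_e=-\xi_u$, $\zeta'_e=0$, $\zeta''_e=\zeta_e$. $\square$

These are the two-sided constraints of the double mixing set of [6], placed on the edges of an arbitrary bipartite graph.

## 4 On network flows with few integer arcs

The digraph of Theorem 3 needs many auxiliary integer variables. We now give a direct construction with few of them, in which the variables are flows.

Fix $t\ge1$, and let $k=t+1$ and $\Omega=\{0,\dots,k\}$. The three lines

$$\{0\}\times\{1\}\times\Omega,\qquad \{1\}\times\Omega\times\{0\},\qquad \Omega\times\{0\}\times\{1\}$$

are pairwise disjoint. Together with the remaining points as singletons, they form a partition $\mathcal T$ of $\Omega^3$. This is the familiar subcube partition that does not come from a decision tree.

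For $T\in\mathcal T$, let $N(T)$ be the set of pairs $(i,a)$ such that coordinate $i$ equals $a$ throughout $T$. Each pair belongs to at most $(k+1)^2$ of the sets $N(T)$.

Let $\varepsilon=(k+1)^{-3}$, and let $P_t$ be the polytope defined by

$$
\begin{aligned}
\sum_{a\in\Omega}z_{ia}&=k && i=1,2,3,\\
\sum_{T:\,(i,a)\in N(T)}y_{iaT}&\le z_{ia} && i=1,2,3,\ a\in\Omega,\\
s_T+\sum_{(i,a)\in N(T)}y_{iaT}&=\varepsilon && T\in\mathcal T,\\
z,y,s&\ge0.
\end{aligned}
$$

The integer variables are the $3k$ variables $z_{ia}$ with $a\ge1$.

This is a flow system, so its matrix is totally unimodular. Three sources each send $k$ units to their own $k+1$ depots. The depots serve clients $T$ of demand $\varepsilon$, and $s_T$ is the unserved demand.

**Theorem 6** *The inequality $\sum_Ts_T\ge\varepsilon$ is valid for the mixed integer points of $P_t$. It has infinite $\mathcal L_t$-rank, and hence infinite $\mathcal S_t$-rank.*

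*Proof:* At a mixed integer point the variables $z_{i0}$ are integral too. So for each $i$ there is an $a_i$ with $z_{ia_i}=0$. The part $T$ containing $(a_1,a_2,a_3)$ receives no flow, and $s_T=\varepsilon$. This proves validity.

If all $z_{ia}$ equal $k/(k+1)$, each depot can serve all its clients. Hence $P_t$ contains a point with $s=0$.

We next construct tight points. Let $T$ be the line on which coordinate $i$ varies. For $j\ne i$, set $z_{ja}=0$ if $(j,a)\in N(T)$ and $z_{ja}=1$ otherwise. Any other part $T'$ is disjoint from $T$, so some coordinate $j$ is constant on both, with different values. Thus $N(T')$ contains a pair $(j,a)$ with $j\neq i$ and $z_{ja}=1$.

All clients except $T$ can therefore be served without using source $i$. That source is free to send its $k$ units to any one of its depots. Let $X$ consist of the resulting $3(k+1)$ mixed integer points, at which $\sum_Ts_T=\varepsilon$.

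Let $\Sigma_i\subseteq\mathbb R^{3k}$ be the convex hull of the origin and the $k$ unit vectors of source $i$. The projection $Q$ of $\operatorname{conv}(X)$ contains a translate of $k\Sigma_i$ for each $i$. Let $J$ consist of $t$ coordinates, of which $t_i$ belong to source $i$. Combine the three translates with weights $t_i/t$. This shows that $(t/k)Q$ contains a translate of

$$t_1\Sigma_1+t_2\Sigma_2+t_3\Sigma_3\supseteq[0,1]^J.$$

Lemma 2 applies with $\rho=t/k$. $\square$

## 5 On bounded subdeterminants

**Theorem 7** *Let $p,\Delta\ge1$ be integers. Suppose that $(A\ B)$ is integral and that all its square subdeterminants are at most $\Delta$ in absolute value. Then every inequality valid for $S$ is a $t$-branch split cut for $P$, with*

$$t\le81p^8\Delta^4.$$

*The splits use at most $p$ distinct vectors $f$, each of Euclidean norm at most $p^{5/2}\Delta$.*

We will place the splits near an optimal point of the linear relaxation. A point outside them may still be fractional, but only in directions in which it is far from that optimum. Moving back towards the optimum then saves enough cost to pay for rounding.

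All norms are Euclidean, and $\alpha^+=\max(\alpha,0)$. We use two published results.

**Theorem 8 (Banaszczyk [1])** *If all nonzero vectors of a lattice of rank $k$ have norm at least $\lambda>0$, then its dual lattice contains $k$ linearly independent vectors of norm at most $k/\lambda$.*

**Lemma 9 (Paat, Weismantel and Weltge [18])** *Let $g^1,\dots,g^m\in\mathbb Z^p$, and let $\mu\ge0$ satisfy $\sum_s\mu_s>p$. Then there is a nonzero vector $\nu$ with $0\le\nu\le\mu$ and $\sum_s\nu_sg^s\in\mathbb Z^p$.*

Set

$$D=\sqrt p\,\Delta,\qquad M=20p^2D^2.$$

A vector is *short* if it belongs to $\mathbb Z^p$ and has norm at most $D$.

### 5.1 The value function

Fix a vector $c$ whose minimum over $P$ is attained, say at $x^*=(\theta,y^*)$. Define

$$\phi(z)=\min\{cx-cx^*\mid x=(z,y)\in P\},$$

with value $+\infty$ if there is no such $x$. Thus $\phi\ge0=\phi(\theta)$.

The bound on subdeterminants enters through the next two lemmas. The first is the decomposition used by Cook, Gerards, Schrijver and Tardos [7].

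**Lemma 10** *For every $x=(z,y)\in P$ there are finitely many short vectors $g^s$ and numbers $\lambda_s>0$, $c_s\ge0$ such that $z-\theta=\sum_s\lambda_sg^s$, $\ cx-cx^*=\sum_s\lambda_sc_s$, and*

$$\phi\Big(\theta+\sum_s\mu_sg^s\Big)\le\sum_s\mu_sc_s\qquad\text{whenever }0\le\mu\le\lambda. \tag{6}$$

*Proof:* For each row $a$ of $(A\ B)$, impose $ah\ge0$ if $a(x-x^*)\ge0$, and $ah\le0$ otherwise. By Cramer's rule, the resulting cone is generated by integral vectors with entries of absolute value at most $\Delta$.

Write $x-x^*=\sum_s\lambda_sh^s$ with such generators and $\lambda_s>0$. For $0\le\mu\le\lambda$, the value of each row at $x^*+\sum_s\mu_sh^s$ lies between its values at $x^*$ and at $x$. So this point is in $P$. The optimality of $x^*$ gives $c_s:=ch^s\ge0$. Let $g^s$ be the $z$-part of $h^s$. $\square$

A *hinge* is a function $z\mapsto(f(z-\theta)-\beta)^+$, where $f$ is short and $\beta\ge0$.

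**Lemma 11** *The function $\phi$ is the pointwise supremum of a family of nonnegative linear combinations of hinges.*

*Proof:* Choose $u\ge0$ with $c=u(A\ B)$ and $cx^*=ub$. Then $cx-cx^*=u(Az+By-b)$, and linear programming duality gives

$$\phi(z)=\sup\{v(Az-b)\mid vB=0,\ v\le u\}. \tag{7}$$

This also holds when $\phi(z)=+\infty$, because $v=0$ is feasible.

Write a feasible $v$ as $\sum_s\mu_sv^s$ with $\mu_s>0$, where the $v^s$ are solutions of $v^sB=0$ that have minimal support and agree in sign with $v$. Suppose the support of $v^s$ has $r+1$ rows. These rows of $B$ have rank $r$, so we can scale $v^s$ to consist of the signed maximal minors of an $(r+1)\times r$ submatrix of $B$. By Laplace expansion, every entry of $v^sA$ is then a subdeterminant of $(A\ B)$, up to sign. Hence $v^sA$ is short.

Since $u\ge0$, every partial sum of the vectors $\mu_sv^s$ is feasible in (7). Therefore

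$$v(Az-b)\le\sum_s\mu_s\big(v^s(Az-b)\big)^+\le\phi(z)\qquad\text{for all }z.$$

At $z=\theta$ this gives $v^s(A\theta-b)\le0$. So each term of the middle sum is a positive multiple of a hinge. $\square$

### 5.2 Rounding along wide subspaces

Call a subspace of $\mathbb R^p$ *isolated* if it contains every integral vector at distance less than $1/D$ from it. Intersections of isolated subspaces are isolated. Let $\overline U$ denote the smallest isolated subspace containing a subspace $U$.

**Lemma 12** *Let $U$ be spanned by short vectors. Then $\overline U$ is a rational subspace with the following properties.*

*(a) Every short vector orthogonal to $U$ is orthogonal to $\overline U$.*

*(b) Every point of $\overline U$ is within distance $pD$ of $\overline U\cap\mathbb Z^p$.*

*(c) The space $\overline U^\perp$ is spanned by integral vectors of norm at most $pD$.*

*Proof:* The space $\overline U$ is obtained from $U$ by repeatedly adjoining an integral vector $w$ at positive distance less than $1/D$ from the current space. If a short vector $f$ is orthogonal to the current space, then $|fw|<1$, and so $fw=0$. This proves (a).

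The construction gives a basis of $\overline U$ consisting of integral vectors, each within distance $D$ of the span of its predecessors. Rounding along this basis, from the last vector to the first, leaves an error of at most $D/2$ in each Gram–Schmidt direction. This proves (b).

The orthogonal projection of $\mathbb Z^p$ onto $\overline U^\perp$ is a lattice whose nonzero vectors have norm at least $1/D$. Its dual is $\overline U^\perp\cap\mathbb Z^p$. So (c) follows from Theorem 8. $\square$

For $\delta\ge0$, call a subspace $U$ *$\delta$-wide* if it is spanned by short vectors and has the following property. For every $f\in\mathbb Z^p$ not orthogonal to $U$, there is a *witness* $d\in U$ with

$$\phi(\theta+d)\le\delta,\qquad |fd|\ge M.$$

The zero subspace is $\delta$-wide, and so is the sum of two $\delta$-wide subspaces. Hence there is a largest $\delta$-wide subspace $U_\delta$. Let $V_\delta=\overline{U_\delta}$. Both $U_\delta$ and $V_\delta$ are nondecreasing in $\delta$.

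**Lemma 13** *If $\|r\|\le pD$ and $\theta+r\in\mathbb Z^p+V_\delta$, then some $w\in\mathbb Z^p$ satisfies $\phi(w)\le\phi(\theta+r)+\delta$.*

*Proof:* Choose a witness for each of the finitely many short vectors not orthogonal to $U_\delta$. Among these witnesses, choose a basis of their span of maximum volume. By Cramer's rule, every chosen witness has coefficients in $[-1,1]$ in this basis.

Padding the basis with zero vectors, we obtain $d^1,\dots,d^p\in U_\delta$ such that $\phi(\theta+d^j)\le\delta$ for all $j$, and

$$\sum_j|fd^j|\ge M\qquad\text{for every short }f\notin U_\delta^\perp. \tag{8}$$

Let $\eta=1/(5p)$. By Lemma 12(b), there is a vector $v\in V_\delta$ with $\|v\|\le pD$ such that

$$w=\theta+r+\eta\sum_jd^j+v$$

is integral. By Lemma 11, it suffices to prove that every hinge $\psi(z)=(f(z-\theta)-\beta)^+$ satisfies

$$\psi(w)\le\psi(\theta+r)+\frac1p\sum_j\psi(\theta+d^j). \tag{9}$$

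Let $\alpha=\eta\sum_jfd^j+fv$, so that $\psi(w)\le\psi(\theta+r)+\alpha^+$. If $f\in U_\delta^\perp$, then $\alpha=0$ by Lemma 12(a), and (9) holds. Otherwise let $F=\sum_j(fd^j)^+$, and note that

$$|fr|\le\eta M/4,\qquad |fv|\le\eta M/4,$$

because $pD^2=\eta M/4$.

If $F\le M/4$, then (8) gives $\sum_jfd^j\le2F-M\le-M/2$. Thus $\alpha<0$, and (9) holds.

If $F>M/4$, then $\alpha\le2\eta F$. We may assume that $\psi(w)>0$, which gives $\beta<fr+\alpha\le3\eta F$. Consequently

$$\frac1p\sum_j(fd^j-\beta)^+\ge\frac Fp-\beta\ge5\eta F-3\eta F\ge\alpha^+,$$

and (9) holds again. $\square$

### 5.3 Choosing the splits

*Proof of Theorem 7.* We may assume that $P$ is nonempty. We prove the following.

**Claim:** *If the minimum of $cx$ over $P$ is attained, then there are at most $81p^8\Delta^4$ splits of the stated form with the following property. For every $x\in P$ whose $z$-part avoids them, some $x'\in S$ satisfies $cx'\le cx$.*

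The claim implies the theorem. If $S$ is empty, take $c=0$; the splits then cover the projection of $P$. If $S$ is nonempty and $cx\ge\gamma$ is valid for it, then $c$ is nonnegative on the recession cone of $P$, which has integral generators. So the minimum is attained, and every $x\in P$ avoiding the splits satisfies $cx\ge\gamma$.

The spaces $V_\delta^\perp$ form a chain. By Lemma 12(c), there are linearly independent integral vectors $e^1,\dots,e^m$, with $m\le p$ and norms at most $pD$, such that every $V_\delta^\perp$ is spanned by an initial segment of them.

Choose an integral point $f^i=\sum_{j\le i}\alpha_je^j$ with all $\alpha_j\in[0,1]$ and with least positive $\alpha_i$. Then $f^1,\dots,f^i$ is a basis of the lattice of integral points in the span of $e^1,\dots,e^i$. Also $\|f^i\|\le p^2D=p^{5/2}\Delta$.

Let

$$R=2p^3D^2M=40p^7\Delta^4.$$

For each $i$, take all splits $j<f^iz<j+1$ such that $(j,j+1)$ meets $[f^i\theta-R,\ f^i\theta+R]$. There are at most $p(2R+1)\le81p^8\Delta^4$ of them.

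Let $x=(z,y)\in P$ avoid these splits, and apply Lemma 10. Start with the set $I$ of all indices $s$, and repeat the following operation as long as possible. If, for some $f\in\mathbb Z^p$, the set $\{s\in I\mid fg^s\ne0\}$ is nonempty and has total $\lambda$-weight less than $2M$, delete that set from $I$.

Each operation lowers the dimension of $U=\operatorname{span}\{g^s\mid s\in I\}$. Hence, at the end,

$$\sum_{s\notin I}\lambda_s\le2pM. \tag{10}$$

Let $\delta=\sum_{s\in I}\lambda_sc_s$. The final space $U$ is $\delta$-wide. Indeed, let $f\in\mathbb Z^p$ not be orthogonal to $U$. Either the indices of $I$ with $fg^s\ge1$, or those with $fg^s\le-1$, have weight at least $M$. By (6), the sum of $\lambda_sg^s$ over these indices is a witness. Therefore $U\subseteq V_\delta$.

For every $f^i\in V_\delta^\perp$, (10) gives

$$|f^i(z-\theta)|=\Big|\sum_{s\notin I}\lambda_sf^ig^s\Big|\le2pM\cdot p^2D\cdot D=R.$$

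Since $z$ avoids the splits, $f^iz$ is an integer. These vectors $f^i$ generate $V_\delta^\perp\cap\mathbb Z^p$. By the lattice duality used in Lemma 12, it follows that $z\in\mathbb Z^p+V_\delta$.

Consider the vectors $(\mu_s)_{s\notin I}$ such that

$$0\le\mu_s\le\lambda_s,\qquad \sum_{s\notin I}(\lambda_s-\mu_s)g^s\in\mathbb Z^p.$$

They form a nonempty compact set. Choose one that minimizes $\sum_s\mu_s$. By Lemma 9, $\sum_s\mu_s\le p$.

The vector $r=\sum_{s\notin I}\mu_sg^s$ therefore has norm at most $pD$. Moreover, $\theta+r\in z+U+\mathbb Z^p\subseteq\mathbb Z^p+V_\delta$. Lemma 13 and (6) give an integral $w$ with

$$\phi(w)\le\phi(\theta+r)+\delta\le\sum_{s\notin I}\lambda_sc_s+\sum_{s\in I}\lambda_sc_s=cx-cx^*.$$

A point $x'\in P$ attaining $\phi(w)$ belongs to $S$ and satisfies $cx'\le cx$. $\square$

## 6 Final remarks

Consider the totally unimodular systems with rational right-hand side and at most $p$ integer variables. Let $t(p)$ be the least $t\ge1$ such that $\mathcal S_t$ converges finitely on all of them. Let $t_1(p)$ be the least $t\ge1$ such that one round always suffices. Theorems 6 and 7 give

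$$\lfloor p/3\rfloor\le t(p)\le t_1(p)\le81p^8.$$

We have not tried to optimize the exponent, and the exact growth remains open. Theorem 7 does not give a polynomial algorithm, since the complement of $t$ splits may consist of exponentially many polyhedra.

Theorem 3 uses node potentials, while Theorem 6 uses flows and excludes only particular families of cuts. This leaves the following problem.

**Question 14** *If a cut family converges finitely on all mixed integer network flow polytopes, does it converge finitely on all rational polytopes?*
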